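\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the Mishra--Jagtap theorem on control with performance and input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mishra and Jagtap showed that an approximation-free controller meets prescribed performance and input constraints whenever a feasibility condition holds and the initial errors lie strictly within their bounds. Their theorem concerns strict-feedback systems with known bounds on the growth of the drift, the control coefficients, the disturbances, and the reference and its derivative. This paper proves it from a single identity: along a solution, each input is the output of a first-order low-pass filter, and the feasibility condition keeps the signal entering that filter strictly within the input limit. One integration then replaces the analysis of the constraint boundaries. The proof needs no additional hypothesis, and it also yields explicit margins that are uniform in time.
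\end{abstract}

\section{Introduction}
A tracking controller is commonly asked to keep its error inside a shrinking envelope while using an actuator of limited strength. These performance and input constraints (PIC) compete, so any guarantee must relate the envelope to the available input.

For performance constraints alone, funnel control \cite{IRS} and prescribed performance control \cite{BR08,BR14} apply to uncertain systems. In \cite{BR14}, one takes a maximal solution inside the envelopes, bounds the transformed errors by Lyapunov functions, and concludes that the solution is global. For a plant of relative degree one and an unbounded feedback law, \cite[Theorem 1]{BGM} gives a brief proof with an explicit margin, based on a level-crossing time. When the input is limited, one may widen the envelope during saturation \cite{Berger}, or keep it fixed and impose a feasibility condition \cite{HIR}.

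Mishra and Jagtap \cite[Theorem 1]{MJ} took the second route for strict-feedback systems of any order. Their proof first establishes five lemmas. It then supposes a first instant of violation and derives conflicting estimates for one-sided limits of the error derivative at the upper and lower boundaries. The later result of Das and Jagtap for Euler--Lagrange systems \cite[Theorem 3.2]{DJ} is proved by the same scheme. We know of no simpler earlier proof of the theorem in \cite{MJ}.

The boundary analysis becomes unnecessary if one studies the differential equation of the input in place of that of the error. This leads to the following contributions.
\begin{enumerate}
\item The full theorem of \cite{MJ} is derived from one identity, with the same controller and constants. No instant of violation, limit at a boundary, distinction between the two boundaries, or Lyapunov function is used. The only result quoted is the basic existence and continuation theorem for differential equations.
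\item Under the same hypotheses, the proof shows that solutions exist for all time and that the inputs and normalized errors stay an explicit distance from their limits.
\end{enumerate}
Several ingredients are borrowed. The use of a maximal solution, and of a bound on a transformed error to bound the error itself, follows \cite{BR14}. The rate estimate in Step 1 of the proof is that of \cite[Lemmas 2 and 3]{MJ}, derived again here. The filter viewpoint comes from sliding mode control, namely from Utkin's equivalent control \cite{Utkin} and the boundary-layer filter in \cite[Ch.~7]{SL}. What is added is the observation that each input of \cite{MJ} obeys such a filter equation exactly, and that the feasibility condition is a bound on its driving signal.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:design} states the controller and the theorem. The proof occupies Section \ref{sec:analysis}. Section \ref{sec:example} evaluates the margins on an example, and Section \ref{sec:concl} closes the paper.

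\textbf{Notations:} We write $\mathbb{R}_0^+=[0,\infty)$ and $\mathbb{N}_n=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Solutions are locally absolutely continuous, and relations involving their time derivatives hold almost everywhere.

\section{Preliminaries and the Problem Statement}\label{sec:prelim}
The plant is
\begin{equation}\label{sys}
\dot\xi_i=f_i(\bar\xi_i)+g_i(\bar\xi_i)\xi_{i+1}+d_i(t),\quad i\in\mathbb{N}_n,
\end{equation}
where $\bar\xi_i=[\xi_1,\dots,\xi_i]^T$, the state is $\xi=\bar\xi_n$, the output is $\xi_1$, and $\xi_{n+1}$ stands for the input $\upsilon$. The unknown maps $f_i,g_i:\mathbb{R}^i\to\mathbb{R}$ are continuous (they are taken to be smooth in \cite{MJ}), and the disturbances $d_i$ are piecewise continuous.

Let $\upsilon_0=y_d$ be the reference, $\upsilon_1,\dots,\upsilon_{n-1}$ the virtual inputs, and $\upsilon_n=\upsilon$. For $i\in\mathbb{N}_n$, the errors and their envelopes are
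\begin{equation}\label{error}
z_i=\xi_i-\upsilon_{i-1},\qquad \psi_i(t)=(p_i-q_i)e^{-\mu_it}+q_i,
\end{equation}
with $p_i\ge q_i>0$ and $\mu_i>0$, and the limit on $\upsilon_i$ is $\bar v_i>0$. Setting $z_{n+1}=0$ and $p_{n+1}=0$ lets us treat all indices alike. Since $|\dot\psi_i|=\mu_i(\psi_i-q_i)$ and $q_i\le\psi_i\le p_i$,
\begin{equation}\label{psi}
|\dot\psi_i|\le\mu_i(p_i-q_i),\qquad
\frac{|\dot\psi_i|}{\psi_i}\le\frac{\mu_i(p_i-q_i)}{p_i}.
\end{equation}

\textit{Control Goal:} Achieve $|z_1(t)|<\psi_1(t)$ and $|\upsilon(t)|<\bar v_n$ for all $t\ge0$, with bounded closed-loop signals.

The following assumptions are those of \cite{MJ}. The constants are known, and $i$ ranges over $\mathbb{N}_n$.
\begin{assumption}\label{af}
$|f_i(\bar\xi_i)|\le k_i\|\bar\xi_i\|$ on $\mathbb{R}^i$, with $k_i\ge0$.
\end{assumption}
\begin{assumption}\label{ag}
$0\le\underline g_i\le g_i(\bar\xi_i)\le\bar g_i$ on $\mathbb{R}^i$.
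\end{assumption}
\begin{assumption}\label{ay}
$y_d$ is continuously differentiable, $|y_d|\le\bar v_0$ and $|\dot y_d|\le r_0$ on $\mathbb{R}_0^+$, with $\bar v_0,r_0>0$.
\end{assumption}
\begin{assumption}\label{ad}
$|d_i|\le\bar d_i$ on $\mathbb{R}_0^+$.
\end{assumption}

\section{Controller Design}\label{sec:design}
The controller of \cite{MJ} acts on the normalized errors
\begin{equation}\label{theta}
\theta_i=z_i/\psi_i,\quad i\in\mathbb{N}_n.
\end{equation}

\subsection{Philosophy behind the proof}
The feedback maps the admissible errors $\theta_i\in(-1,1)$ one-to-one onto the admissible inputs $\upsilon_i\in(-\bar v_i,\bar v_i)$. Keeping the input away from its limit is therefore the same as keeping the error away from its envelope. The input is the easier of the two to study, because it satisfies an equation $\dot\upsilon_i=a_i(u_i-\upsilon_i)$ with $a_i>0$. Thus $\upsilon_i(t)$ is a weighted average of $\upsilon_i(0)$ and the past values of $u_i$, and it stays in any interval that contains them.

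\subsection{Approximation-free controller}
Given $c_i>0$, put $\kappa_i=\pi/(2c_i)$. For $i\in\mathbb{N}_n$, the inputs are
\begin{equation}\label{law}
\upsilon_i=h_i(\theta_i),\quad
h_i(s)=-\frac{2\bar v_i}{\pi}\arctan\Big(\kappa_i\tan\frac{\pi s}{2}\Big).
\end{equation}
Only two properties of this law are needed.

$(P1)$ $h_i$ is an odd decreasing bijection from $(-1,1)$ onto $(-\bar v_i,\bar v_i)$.

$(P2)$ $h_i$ is continuously differentiable on $(-1,1)$, and $0<-h_i'\le L_i:=\bar v_i\max\{\kappa_i,\kappa_i^{-1}\}$.

The first is read off from \eqref{law}. The second holds because the denominator in
\[
-h_i'(s)=\frac{\bar v_i}{\kappa_i^{-1}\cos^2(\pi s/2)+\kappa_i\sin^2(\pi s/2)}
\]
is a convex combination of $\kappa_i^{-1}$ and $\kappa_i$. In \cite{MJ}, $L_i$ is denoted by $|\underline\phi_i|$.

\begin{theorem}[Mishra and Jagtap \cite{MJ}]\label{thm}
Let \eqref{sys} satisfy Assumptions \ref{af}--\ref{ad} and be controlled by \eqref{law}. With $\delta_i=[p_1+\bar v_0,\dots,p_i+\bar v_{i-1}]^T$, define recursively
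\begin{align}
\varphi_i&=k_i\|\delta_i\|+\bar d_i+\bar g_ip_{i+1}+\bar g_i\bar v_i+r_{i-1},\label{varphi}\\
r_i&=\Big(\frac{\varphi_i}{q_i}+\frac{\mu_i(p_i-q_i)}{p_i}\Big)L_i.\label{ri}
\end{align}
Suppose that, for every $i\in\mathbb{N}_n$, $|z_i(0)|<p_i$ and
\begin{equation}\label{cond}
\varphi_i<(\bar g_i+\underline g_i)\bar v_i+\mu_i(q_i-p_i).
\end{equation}
Then the closed loop has a solution, and every maximal solution is defined on $\mathbb{R}_0^+$ and satisfies
\[
|z_i(t)|<\psi_i(t),\quad|\upsilon_i(t)|<\bar v_i,\quad\forall(t,i)\in\mathbb{R}_0^+\times\mathbb{N}_n.
\]
All closed-loop signals are bounded, namely $\xi_i,z_i,\theta_i,\upsilon_i$, their first derivatives, $f_i(\bar\xi_i)$ and $g_i(\bar\xi_i)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

\section{Stability Analysis}\label{sec:analysis}
\subsection{Preliminaries for stability analysis}
Let $\mathcal D$ be the set of $(t,\xi)\in\mathbb{R}_0^+\times\mathbb{R}^n$ at which $\theta_1,\dots,\theta_n$, computed in this order, all lie in $(-1,1)$. This set is relatively open, and it contains $(0,\xi(0))$ by hypothesis. It is the image of $\mathbb{R}_0^+\times(-1,1)^n$ under the continuous map $\Phi:(t,\theta)\mapsto(t,\xi)$ given by
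\[
\xi_1=y_d+\psi_1\theta_1,\qquad \xi_i=h_{i-1}(\theta_{i-1})+\psi_i\theta_i\quad(i\ge2).
\]
On $\mathcal D$, the variables $z_i,\theta_i,\upsilon_i$ are continuously differentiable functions of $(t,\xi)$, so they are locally absolutely continuous along solutions. The closed loop has the form covered by the following textbook result.

\begin{lemma}[{\cite[Sec.~I.5]{Hale}}]\label{ode}
Let $\mathcal D\subseteq\mathbb{R}_0^+\times\mathbb{R}^n$ be relatively open, $F:\mathcal D\to\mathbb{R}^n$ continuous, and $d$ bounded and measurable. If $(0,\xi^0)\in\mathcal D$, then $\dot\xi=F(t,\xi)+d(t)$, $\xi(0)=\xi^0$, has a solution with graph in $\mathcal D$. Each such solution extends to a maximal one on an interval $[0,T)$, $0<T\le\infty$, whose graph lies in no compact subset of $\mathcal D$.
\end{lemma}

A trajectory that reached an envelope would have $T<\infty$, so the task is to show that $T=\infty$.

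\subsection{Proof for Theorem \ref{thm}}\label{sec:proof}
\begin{proof}
Fix a maximal solution in $\mathcal D$, and regard all signals as functions of $t\in[0,T)$. By \eqref{sys} and \eqref{error},
\[
\dot z_i=g_i\upsilon_i+w_i,\qquad w_i:=f_i+g_iz_{i+1}+d_i-\dot\upsilon_{i-1}.
\]
Differentiating $\upsilon_i=h_i(z_i/\psi_i)$ gives the identity
\begin{equation}\label{key}
\dot\upsilon_i=\frac{h_i'(\theta_i)}{\psi_i}\big(g_i\upsilon_i+w_i-\theta_i\dot\psi_i\big).
\end{equation}

\textit{Step 1 (rates):} In $\mathcal D$ we have $|z_j|\le p_j$ and $|\upsilon_j|\le\bar v_j$. Hence $|\xi_j|\le p_j+\bar v_{j-1}$ and $|f_i|\le k_i\|\delta_i\|$. If $|\dot\upsilon_{i-1}|\le r_{i-1}$, then \eqref{varphi} gives
\begin{equation}\label{wb}
|w_i|\le\varphi_i-\bar g_i\bar v_i.
\end{equation}
Thus $|g_i\upsilon_i+w_i|\le\varphi_i$, and \eqref{key}, \eqref{psi} and $(P2)$ give $|\dot\upsilon_i|\le r_i$. Since $|\dot\upsilon_0|\le r_0$, these bounds hold for all $i\in\mathbb{N}_n$ by induction.

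\textit{Step 2 (averaging):} Condition \eqref{cond} says that the nonnegative number $\varphi_i-\bar g_i\bar v_i+\mu_i(p_i-q_i)$ is less than $\underline g_i\bar v_i$. Therefore $\underline g_i>0$ and
\begin{equation}\label{bi}
b_i:=\frac{\varphi_i-\bar g_i\bar v_i+\mu_i(p_i-q_i)}{\underline g_i}<\bar v_i.
\end{equation}
Write \eqref{key} as $\dot\upsilon_i=a_i(u_i-\upsilon_i)$, where
\[
a_i:=-\frac{h_i'(\theta_i)g_i}{\psi_i},\qquad
u_i:=\frac{\theta_i\dot\psi_i-w_i}{g_i}.
\]
Here $a_i$ is continuous and positive, and $|u_i|\le b_i$ by \eqref{psi} and \eqref{wb}. The increasing function $E_i(t)=\exp\int_0^ta_i$ satisfies $\frac{d}{dt}(E_i\upsilon_i)=\dot E_iu_i$. Integrating, we obtain
\begin{equation}\label{avg}
|\upsilon_i(t)|\le\frac{1}{E_i(t)}|\upsilon_i(0)|+\Big(1-\frac{1}{E_i(t)}\Big)b_i.
\end{equation}
The right side is a convex combination, so by $(P1)$,
\begin{equation}\label{margin}
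\begin{aligned}
|\upsilon_i(t)|&\le m_i:=\max\{|\upsilon_i(0)|,b_i\}<\bar v_i,\\
|\theta_i(t)|&\le\rho_i:=|h_i^{-1}(m_i)|<1.
\end{aligned}
\end{equation}

\textit{Step 3 (continuation):} For finite $T$, \eqref{margin} would place the graph in the compact set $\Phi\big([0,T]\times\prod_i[-\rho_i,\rho_i]\big)\subset\mathcal D$. So $T=\infty$ by Lemma \ref{ode}, and \eqref{margin} gives both constraints for all $t\ge0$. Finally, $g_i$ is bounded by assumption, and Step 1 bounds $\xi_i,z_i,f_i,\dot z_i$ and $\dot\upsilon_i$. Hence $\dot\xi_i=\dot z_i+\dot\upsilon_{i-1}$ and $\dot\theta_i=(\dot z_i-\theta_i\dot\psi_i)/\psi_i$ are bounded too.
\end{proof}

\begin{remark}
The bounds \eqref{margin} sharpen the conclusion of \cite{MJ}. Under the hypotheses of Theorem \ref{thm}, $|\upsilon(t)|\le m_n$ and $|z_1(t)|\le\rho_1\psi_1(t)$ for all $t\ge0$, where
\[
\rho_i=\frac2\pi\arctan\Big(\frac1{\kappa_i}\tan\frac{\pi m_i}{2\bar v_i}\Big).
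\]
These constants depend only on the data used to check the hypotheses.
\end{remark}

\begin{remark}
Theorem \ref{thm} remains true if equality is allowed in \eqref{cond}, although \eqref{margin} then need not provide a margin. Indeed, the numerator in \eqref{bi} is at least $r_{i-1}>0$, so $\underline g_i>0$ still holds, and $b_i\le\bar v_i$. As $a_i\le L_i\bar g_i/q_i$, inequality \eqref{avg} gives
\[
\bar v_i-|\upsilon_i(t)|\ge\big(\bar v_i-|\upsilon_i(0)|\big)e^{-L_i\bar g_it/q_i}.
\]
This keeps $|\theta_i|$ away from $1$ on bounded time intervals, which is all that Step 3 requires.
\end{remark}

\section{Numerical Results and Discussion}\label{sec:example}
The margins can be evaluated by hand, without simulation.

\textit{Example 1:} The pendulum of \cite[Example 1]{MJ} is
\begin{align*}
\dot\xi_1&=\xi_2,\\
\dot\xi_2&=-9.8\sin\xi_1-\xi_2+\sin\xi_2+100\upsilon+0.5\sin t,
\end{align*}
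with $\xi(0)=[-0.5,1]^T$ and $y_d=\sin(0.5t)$. The data chosen there are $\bar v_0=1$, $r_0=0.5$, $c_1=c_2=\pi/2$, and
\[
\begin{array}{c|ccccccc}
i&k_i&\underline g_i=\bar g_i&\bar d_i&p_i&q_i&\mu_i&\bar v_i\\\hline
1&0&1&0&1&0.05&0.9&4.5\\
2&9.8\sqrt2&100&0.5&1.4&0.05&1&8
\end{array}
\]
In this case $h_i(s)=-\bar v_is$. The initial errors $z_1(0)=-0.5$ and $z_2(0)=-1.25$ are admissible, and they give $\upsilon_1(0)=2.25$ and $\upsilon_2(0)=50/7$.

From \eqref{varphi}, \eqref{ri} and \eqref{bi}, $\varphi_1=6.4$, $r_1<579.85$ and $b_1=2.755<\bar v_1$. Since $k_2\|\delta_2\|<86.35$,
\[
b_2<\frac{86.35+0.5+579.85+1.35}{100}<6.69<\bar v_2.
\]
Thus \eqref{cond} holds, and Theorem \ref{thm} guarantees $|z_1|<\psi_1$ and $|\upsilon|<8$. The bounds \eqref{margin} improve this to
\[
|z_1(t)|\le0.62\,\psi_1(t),\qquad|\upsilon(t)|\le50/7,\qquad\forall t\ge0.
\]
The input bound is exact, since it is attained at $t=0$.

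\section{Conclusion}\label{sec:concl}
Under the hypotheses of Mishra and Jagtap, each input of their controller is a weighted average of its initial value and a signal that the feasibility condition keeps strictly within the input limit. Their theorem follows by inverting the feedback map and continuing the solution. The same calculation shows how much room is left in each of the PIC.

\begin{thebibliography}{11}
\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, pp. 471--493, 2002.
\bibitem{BR08} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 9, pp. 2090--2099, 2008.
\bibitem{BR14} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol. 50, no. 4, pp. 1217--1226, 2014.
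\bibitem{BGM} T. Berger, H. Gernandt, and P. Mitra, ``Euler time-discretization of funnel-controlled dynamics,'' arXiv:2610.27185, 2026.
\bibitem{Berger} T. Berger, ``Input-constrained funnel control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, 2024; arXiv:2202.05494.
\bibitem{HIR} N. Hopfe, A. Ilchmann, and E. P. Ryan, ``Funnel control with saturation: Nonlinear SISO systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 9, 2010.
\bibitem{MJ} P. K. Mishra and P. Jagtap, ``Approximation-free control for unknown systems with performance and input constraints,'' arXiv:2304.11198, 2023; \emph{IEEE Trans. Autom. Control}, 2024. Numbering and comparisons refer to the arXiv version.
\bibitem{DJ} R. Das and P. Jagtap, ``Prescribed performance control of unknown Euler--Lagrange systems under input constraints,'' arXiv:2507.01426, 2025.
\bibitem{Utkin} V. I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.
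\bibitem{SL} J.-J. E. Slotine and W. Li, \emph{Applied Nonlinear Control}. Prentice Hall, 1991.
\bibitem{Hale} J. K. Hale, \emph{Ordinary Differential Equations}, 2nd ed. Krieger, 1980.
\end{thebibliography}
\end{document}
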